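\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\dist}{\mathrm{dist}}

\title{Convex Decomposition of Clique-Wise Coupled Problems:\\
A Convex Hammersley--Clifford Theorem\\ and Its Sharp Quantitative Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for clique-wise coupled problems assume that every clique term is convex. A convex objective with local interactions only provides clique terms whose \emph{sum} is convex. For quadratics, the two properties are equivalent exactly on chordal graphs. This note determines what happens for general convex functions.
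(i) A sparsity pattern guarantees a convex decomposition only at separators consisting of at most one scalar variable. Every $2$-connected pattern, chordal or not, carries a convex polynomial that is not a sum of convex functions of fewer variables.
(ii) For vector-valued agents, the size of the terms is governed by the condition number $\kappa$. On a chain of $n$ agents, terms with exactly $\min\{n,\lceil\kappa\rceil\}$ agents are necessary and sufficient. On any graph and for any family of admissible terms, a linear program gives the critical $\kappa$ up to a factor proportional to the maximum degree, and on trees it gives the exact value. Terms of radius $O(\kappa\log n)$ always suffice, and this order cannot be improved.
(iii) No linear lifting removes the obstruction. On a binary tree, some term needs a number of arguments exponential in $\kappa$, even if the arguments are arbitrary linear combinations of all variables.
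\end{abstract}

\section{Introduction}\label{sec:introduction}

Distributed optimization relies on writing one objective as a sum of terms that small groups of agents can handle. The natural groups are the \textit{cliques} of the communication graph: the partial gradient of each agent depends only on its neighbors if and only if the objective is a sum of functions of cliques \cite{sakurama2015}. This is the optimization form of the Hammersley--Clifford theorem \cite{grimmett1973}.

Watanabe and Sakurama \cite{watanabe2023} built a splitting method on this structure. Take $n$ agents on an undirected graph $\CG=(\CN,\CE)$, where $\CN=\{1,\ldots,n\}$ and agent $i$ decides $x_i\in\BR^{d_i}$. Their \textit{clique-wise coupled problem} is
\begin{equation}\label{problem}
\min_{x_i\in\BR^{d_i},\,i\in\CN}\quad \sum_{l} F_l(x_{C_l}),
\end{equation}
where each $C_l$ is a clique, possibly a single agent, and \emph{each $F_l$ is convex}. They divide every term into a smooth and a proximable part, lift $x$ to the copies $D_lx=x_{C_l}$, and apply the Davis--Yin splitting \cite{davis2017}.

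The Hammersley--Clifford theorem justifies the cliques in \eqref{problem}, but it does not justify the convexity of the terms. That convexity underlies the theory of proximal splitting and of convex message passing \cite{moallemi2010}, and it is precisely what makes dual decomposition exact (Proposition \ref{prop:dual}). We therefore ask: \emph{does Problem \eqref{problem} contain every convex problem with local interactions, and if not, how large must the terms be?}

For quadratics the answer is classical. Every positive semidefinite matrix with pattern $\CG$ is a sum of positive semidefinite clique matrices if and only if $\CG$ is chordal \cite{griewank1984,agler1988}, a fact at the base of sparse semidefinite programming \cite{vandenberghe2015}. Griewank and Toint \cite{griewank1984} posed the question for nonlinear functions and convexified the terms near a given point by shifting quadratics between them. Kubjas et al.\ \cite{kubjas2022} met the global question in statistics and discussed when a log-concave Markov density has log-concave clique factors. Zheng and Fantuzzi \cite{zheng2023} showed that chordal decomposition can fail when the summands must be polynomial matrices. The obstruction studied here is different, since the summands must be Hessians. To our knowledge, neither a complete characterization nor a sharp bound on the size of the terms has been available beyond quadratics.

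This note makes three contributions.
(i) We characterize the families of agent groups over which all convex local functions decompose (Theorem \ref{thm:blocks}). Chordality and small treewidth are of no help: each $2$-connected component of the coordinate pattern must be kept whole.
(ii) We bound from both sides the largest condition number for which decomposition is always possible (Theorem \ref{thm:threshold}). The bounds coincide on trees and on grids. For example, on a chain of more than $r$ vector-valued agents, all local functions of condition number $\kappa$ are sums of convex functions of $r$ agents if and only if $\kappa\le r$. For quadratics, $r=2$ suffices for every $\kappa$.
(iii) We show that replacing the copying matrices $D_l$ by arbitrary matrices does not help (Theorem \ref{thm:lifting}). Some $D_l$ needs at least half as many rows as there are other agents within $\kappa/2$ hops of a given agent.

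Several tools come from elsewhere. Dividing a term by its probability of appearing in a random subproblem is the device of tree reweighting \cite{wainwright2005}. Slowly varying partitions of unity are familiar from low-diameter decompositions \cite{linial1993} and from coarse geometry \cite{yu2000}. Our lower bounds use rank-one oscillations at separated scales, known as laminates in the calculus of variations \cite{muller1999,conti2005}. The additional idea is to let the agents' own variables select among several laminates, so that one decomposition must serve all of them. We claim no novelty for splitting at one scalar variable or for the mere existence of small counterexamples.

Section \ref{sec:preliminaries} fixes the terminology. Section \ref{sec:blocks} treats arbitrary convex functions, and Section \ref{sec:partitions} treats functions of bounded condition number. Section \ref{sec:networks} evaluates the results on standard networks. Section \ref{sec:proof} proves the lower bounds, and Section \ref{sec:conclusion} states what remains open.

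\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Notations}
Let $d=\sum_i d_i$ and $(a)_+=\max\{a,0\}$. Norms are Euclidean or spectral. For $S\subset\CN$, the matrix $P_S$ keeps the blocks $x_i$, $i\in S$, of $x\in\BR^d$ and sets the others to zero. A function $H$ is \textit{supported on $S$} if $H=H\circ P_S$. A vector or symmetric matrix is supported on $S$ if multiplication by $P_S$ leaves it unchanged. All functions on $\BR^d$ are finite-valued. A function is $L$-smooth if its gradient is $L$-Lipschitz. It has \textit{condition number at most $\kappa$} if it is $\mu$-strongly convex and $L$-smooth with $L\le\kappa\mu$. If $F$ is $L$-smooth and both $H$ and $F-H$ are convex, then $H$ is $L$-smooth, because $L\|x\|^2/2-H$ is convex.

\paragraph{Graph theory}
The neighbor set $\CN_i$ includes $i$. The maximum degree is $\Delta$, and $\dist(i,j)$ is the hop distance. Cliques are nonempty. A \textit{block} is a maximal connected subgraph with no cut node of its own, so it is an isolated node, a bridge, or $2$-connected. In a $2$-connected graph, any edge and any node lie on a common cycle, and deleting a chord of a cycle preserves $2$-connectivity \cite{diestel}. The \textit{coordinate graph} $\widehat\CG$ has the $d$ scalar coordinates as nodes. Two of them are adjacent if they belong to the same agent or to adjacent agents.

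\paragraph{Local functions}
A function $F:\BR^d\to\BR$ is \textit{$\CG$-local} if it is a sum of functions, not necessarily convex, each supported on a clique. Locality for $\CG$ and for $\widehat\CG$ are the same property. For $C\subset\CN$, put
\[
F^C=\sum_{S\subset C}(-1)^{|C\setminus S|}\,F\circ P_S .
\]
Then $F^C$ is supported on $C$ and vanishes when $x_i=0$ for some $i\in C$. Together with M\"obius inversion, this gives
\begin{equation}\label{eq:mobius}
F=\sum_{C\subset\CN}F^C,\qquad
F^C\circ P_S=\begin{cases}F^C,& C\subset S,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
If $H$ is supported on $S$, then $H^C=0$ for $C\not\subset S$. Hence, for $\CG$-local $F$, only cliques and the constant $F^\emptyset=F(0)$ appear in \eqref{eq:mobius}. The terms $F^C$ are as regular as $F$. In particular, mollifying a convex $\CG$-local function preserves locality, as well as convexity and the constants $\mu$ and $L$.

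\paragraph{Convex decomposition}
Throughout, $\CB$ is a family of subsets of $\CN$ whose union is $\CN$.

\begin{defi}
A function $F$ is decomposable over $\CB$ if $F=\sum_{B\in\CB}F_B$, where each $F_B$ is convex and supported on $B$.
\end{defi}

Thus $F$ is an objective of Problem \eqref{problem} exactly when it is decomposable over the cliques. The next two statements follow from standard convex analysis and are proved in Appendices \ref{A:closed} and \ref{A:dual}.

\begin{lemma}\label{lem:closed}
A finite pointwise limit of functions decomposable over $\CB$ is decomposable over $\CB$.
\end{lemma}

\begin{prop}\label{prop:dual}
A convex $F$ is decomposable over $\CB$ if and only if $F=\sum_BF_B$ for some functions $F_B$ supported on $B$, convex or not, such that for every $c\in\BR^d$,
\begin{equation}\label{eq:dual}
\inf_x\{F(x)-c^\top x\}=\sup\Big\{\sum_{B}\inf_x\{F_B(x)-c_B^\top x\}:\ \sum_Bc_B=c,\ P_Bc_B=c_B\Big\}.
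\end{equation}
\end{prop}

Our negative results therefore also say that no choice of subproblems lets prices coordinate the agents for all linear costs.

\section{A Convex Hammersley--Clifford Theorem}\label{sec:blocks}

This section places no restriction on the condition number.

\subsection{An example}

The following example on a chordal graph shows the mechanism behind the lower bounds.

\begin{exam}\label{ex:diamond}
Consider four scalar variables and the two triangles $\{u,y,t\}$ and $\{y,t,v\}$. Let $h(u,y)=2\cos(u+y)+\cos(\sqrt2(u-y))$ and
\[
F=\tfrac52(u^2+y^2+t^2+v^2)+s^2h(u/s,y/s)\cos^2t+s^2h(v/s,y/s)\sin^2t .
\]
Since $\|\nabla^2h\|\le4$, we have $\|\nabla^2F-5I\|\le4+O(s)$. So $F$ is strongly convex for small $s>0$.

Suppose $F=F_1(u,y,t)+F_2(y,t,v)$ with convex terms. Then
\[
F_1=\tfrac52u^2+s^2h(u/s,y/s)\cos^2t+\varphi(y,t)
\]
for some $\varphi$ with Lipschitz gradient. As $\sqrt2$ is irrational, $\inf_uh_{yy}(u,y)=-4$ for every $y$. Convexity of $F_1$ and $F_2$ in $y$ thus forces $\varphi_{yy}(y,0)\ge4$ and $\varphi_{yy}(y,\pi/2)\le1$ for almost every $y$. Hence $\varphi_y(y,0)-\varphi_y(y,\pi/2)$ is unbounded, which contradicts the Lipschitz continuity of $\nabla\varphi$.
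\end{exam}

Here $t$ decides which triangle needs the curvature in $y$, and a fixed decomposition cannot follow that decision.

\subsection{Characterization}

Enlarging the terms does not repair Example \ref{ex:diamond} on bigger graphs, because the obstruction spreads through an entire block.

\begin{theorem}\label{thm:blocks}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Every convex $\CG$-local function is decomposable over $\CB$.
\item[(b)] Every convex $\CG$-local polynomial is decomposable over $\CB$.
\item[(c)] Every $C^\infty$ $\CG$-local function of finite condition number is decomposable over $\CB$.
\item[(d)] For each block of $\widehat\CG$, some $B\in\CB$ contains all agents that own a coordinate of the block.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial. We prove (b)$\Rightarrow$(c) in Appendix \ref{A:poly} and the main implication (c)$\Rightarrow$(d) in Subsection \ref{subsec:proof-blocks}.

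For (d)$\Rightarrow$(a), we show by induction on the number of nodes that a convex local function of scalar variables is decomposable over the blocks. A single block needs no argument, and a disconnected graph is handled component by component. Otherwise there is a cut node $y$, and $F=f(u,y)+g(y,v)$, where $u$ and $v$ are nonempty groups of variables with no edge between them.

Assume first that $F$, $f$, and $g$ are $C^\infty$ and that $F$ is strongly convex. The Schur complements
\[
\sigma_f=f_{yy}-f_{yu}f_{uu}^{-1}f_{uy},\qquad \sigma_g=g_{yy}-g_{yv}g_{vv}^{-1}g_{vy}
\]
satisfy $\sigma_f(u,y)+\sigma_g(y,v)>0$. Thus $a(y)=\inf_u\sigma_f(u,y)$ satisfies $-\sigma_g(y,v)\le a(y)\le\sigma_f(u,y)$ for all $u$ and $v$. It is upper semicontinuous and locally bounded. Let $\varphi$ be a second antiderivative of $a$. Then $f-\varphi$ and $g+\varphi$ have locally Lipschitz gradients and positive semidefinite Hessians almost everywhere, so they are convex.

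For general $F$, we mollify, add a small multiple of $\|x\|^2$, and use Lemma \ref{lem:closed}. This yields $F=F_1(u,y)+F_2(y,v)$ with convex terms. The function $F_1=F(u,y,0)-F_2(y,0)$ is local for the subgraph induced by $(u,y)$, and the same holds for $F_2$ and $(y,v)$. The induction hypothesis applies to both.
\end{proof}

\begin{coro}\label{coro:cliques}
Every convex $\CG$-local function is an objective of Problem \eqref{problem} if and only if every block of $\CG$ is a clique and $d_i=1$ for every cut node $i$. The same condition characterizes when every positive log-concave density that is Markov with respect to $\CG$ has log-concave clique factors.
\end{coro}

\begin{proof}
For the family of cliques, (d) says that all blocks of $\widehat\CG$ are complete. The stated condition implies this. Conversely, an incomplete block of $\CG$ yields one of $\widehat\CG$. A cut node with $d_i\ge2$ has two nonadjacent neighbors, which lie on a $4$-cycle with two coordinates of $i$, so it also yields an incomplete block. For densities $e^{-F}$, note that $e^{-F}$ is integrable for the functions in (c).
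\end{proof}

For instance, Theorem \ref{thm:blocks} gives for each $n\ge3$ a convex polynomial in $n$ variables with a pentadiagonal Hessian that is not a sum of convex functions of $n-1$ variables each.

\section{Convex Decomposition via Fractional Partitions}\label{sec:partitions}

We now ask how much decomposability a bound on the condition number restores. Define the \textit{critical condition number}
\[
\kappa^*=\sup\{\kappa\ge1:\text{every $\CG$-local $F$ of condition number at most $\kappa$ is decomposable over }\CB\}.
\]
The value $\kappa=1$ always qualifies.

\subsection{Fundamentals}

\begin{defi}
A fractional partition $\lambda$ assigns weights $\lambda_S\ge0$ to the nonempty subsets $S$ of members of $\CB$, such that $\sum_{S\ni i}\lambda_S=1$ for all $i\in\CN$. Let $\partial S$ be the set of agents $i$ for which $\CN_i$ meets both $S$ and $\CN\setminus S$. Put
\[
p_C=\sum_{S\supset C}\lambda_S,\qquad
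\varepsilon(\lambda)=\max_{C\ \mathrm{clique}}(1-p_C),\qquad
\beta(\lambda)=\max_{i\in\CN}\sum_{S:\,i\in\partial S}\lambda_S .
\]
The minima over all fractional partitions are denoted by $\varepsilon^*$ and $\beta^*$.
\end{defi}

Both minima are linear programs. A random partition of $\CN$ gives a fractional partition, for which $1-p_C$ is the probability that $C$ is cut. We have
\begin{equation}\label{eq:eps-beta}
\varepsilon(\lambda)\le\beta(\lambda)\le2\Delta\,\varepsilon(\lambda).
\end{equation}
The first inequality holds because $i\in C\cap S$ and $C\not\subset S$ imply $i\in\partial S$. For the second, $i\in\partial S$ implies that $S$ contains exactly one end of some edge $e$ at $i$, and such sets have total weight $2(1-p_e)$.

Fractional partitions also arise from level sets. Suppose that $w_B:\CN\to[0,1]$ vanishes outside $B$ and that $\sum_Bw_B=1$. Let $\lambda_S$ be the sum over $B$ of the lengths of $\{\theta>0:\{i:w_B(i)>\theta\}=S\}$. Then $\lambda$ is a fractional partition, and
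\begin{equation}\label{eq:level}
p_C=\sum_B\min_{i\in C}w_B(i),\qquad
\sum_{S:\,i\in\partial S}\lambda_S=\sum_B\Big(\max_{j\in\CN_i}w_B(j)-\min_{j\in\CN_i}w_B(j)\Big).
\end{equation}

\subsection{Construction of the convex terms}

In both formulas below, the term for $S$ uses only the weights and the restriction $F\circ P_S$.

\begin{prop}\label{prop:construction}
Let $F$ be $\CG$-local, $\mu$-strongly convex, and $L$-smooth, with $F(0)=0$ and $\kappa=L/\mu>1$. Let $\lambda$ be a fractional partition.
\begin{itemize}
\item[(a)] If $p_C=1-\eta$ for all cliques with $|C|\ge2$, and $\kappa\eta\le1$, then
\begin{equation}\label{eq:uniform}
F=\sum_S\frac{\lambda_S}{1-\eta}\Big(F\circ P_S-\eta\sum_{i\in S}F\circ P_{\{i\}}\Big),
\end{equation}
and every term is convex.
\item[(b)] Suppose $(\kappa+1)\beta(\lambda)\le1$. Put $m=(L+\mu)/2$, $U=F-m\|x\|^2/2$, and $V=\sum_{C\ \mathrm{clique}}U^C/p_C$. Then
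\begin{equation}\label{eq:general}
F(x)=\sum_S\lambda_S\Big(V(P_Sx)+\frac m2\|P_Sx\|^2\Big),
\end{equation}
and the term for $S$ is convex and $\lambda_S(L+\mu)$-smooth.
\end{itemize}
\end{prop}

\begin{proof}
(a) By \eqref{eq:mobius},
\[
\sum_S\lambda_SF\circ P_S=\sum_Cp_CF^C=(1-\eta)F+\eta\sum_iF\circ P_{\{i\}},
\]
which rearranges to \eqref{eq:uniform}. As a function of $x_S$, each bracket is a $\mu$-strongly convex function minus an $\eta L$-smooth one. It is convex because $\eta L\le\mu$.

(b) Write $\beta=\beta(\lambda)<1/2$, so that $p_C>0$ by \eqref{eq:eps-beta}. The identity \eqref{eq:general} follows from \eqref{eq:mobius} and $\sum_S\lambda_SP_S=I$. It remains to show that $V$ is $m$-smooth. Since $V$ is a fixed linear combination of restrictions of $U$, we may assume by mollification that $F\in C^\infty$.

For a $C^\infty$ $\CG$-local function $H$ with $H(0)=0$, let $[H]=\sup_x\|\nabla^2H(x)\|$ and
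\[
RH=H-\sum_S\lambda_SH\circ P_S=\sum_C(1-p_C)H^C.
\]
Using $\sum_S\lambda_SP_S=I$ again, we obtain
\[
\nabla^2RH=\sum_S\lambda_SY_S,\qquad
Y_S=P_S\nabla^2(H-H\circ P_S)=P_S\sum_{C\not\subset S,\ C\cap S\ne\emptyset}\nabla^2H^C.
\]
The first expression gives $\|Y_S\|\le2[H]$. Every clique in the second lies in $\partial S$, so $Y_S=P_{\partial S}Y_SP_{\partial S}$. Consequently,
\[
|v^\top(\nabla^2RH)v|\le2[H]\sum_S\lambda_S\|P_{\partial S}v\|^2\le2\beta[H]\|v\|^2,
\]
that is, $[RH]\le2\beta[H]$. Now $V=\sum_{k\ge0}R^kU$, since this is a scalar geometric series for each of the finitely many cliques. As $[U]\le(L-\mu)/2$ and $1-2\beta\ge(\kappa-1)/(\kappa+1)$, we conclude that $[V]\le[U]/(1-2\beta)\le m$.
\end{proof}

\subsection{The critical condition number}

Proposition \ref{prop:construction} merely cuts the network and reweights the terms. For vector-valued agents, no other method does substantially better, and on trees none does better at all.

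\begin{theorem}\label{thm:threshold}
Suppose $d_i\ge2$ for all $i\in\CN$. For every $\CG$ and $\CB$, with $1/0=\infty$,
\begin{equation}\label{eq:threshold}
\frac1{2\Delta\,\varepsilon^*}-1\ \le\ \frac1{\beta^*}-1\ \le\ \kappa^*\ \le\ \frac1{\varepsilon^*}.
\end{equation}
If $\CG$ is triangle-free and every $B\in\CB$ induces a forest, then $\kappa^*=1/\varepsilon^*$. In particular, equality holds for every $\CB$ when $\CG$ is a tree.
\end{theorem}

\begin{proof}
The first two inequalities follow from \eqref{eq:eps-beta} and Proposition \ref{prop:construction}b, for any dimensions $d_i$. The third is proved in Subsection \ref{subsec:proof-threshold}.

For the equality, assume $\varepsilon^*<1$, as otherwise both sides are $1$. Take $\lambda$ with $\varepsilon(\lambda)=\varepsilon^*$. In the forest induced by each $S$, keep each edge $e$ independently with probability $(1-\varepsilon^*)/p_e$. Give every resulting component the weight $\lambda_S$, and take expectations. The ends of an edge of a forest stay in one component exactly when that edge is kept. So the new fractional partition has $p_e=1-\varepsilon^*$ for every edge, and Proposition \ref{prop:construction}a applies.
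\end{proof}

\subsection{General lifting matrices}

Splitting methods also accept objectives of the form
\begin{equation}\label{eq:lifting}
F(x)=\sum_lg_l(D_lx),\qquad D_l\in\BR^{r\times d},\quad g_l\text{ proper and convex},
\end{equation}
with arbitrary matrices $D_l$ and any finite number of terms. Every convex quadratic has this form with $r=1$.

\begin{theorem}\label{thm:lifting}
Suppose $d_i\ge2$ for all $i\in\CN$, and let $\kappa>1$. If every $C^\infty$ $\CG$-local function of condition number at most $\kappa$ has the form \eqref{eq:lifting}, with matrices that may depend on the function, then
\begin{equation}\label{eq:rank}
r\ \ge\ \max_{i\in\CN}\ \sum_{j\ne i}\Big(1-\frac{\dist(i,j)}\kappa\Big)_+.
\end{equation}
In particular, $r\ge(n-1)/2$ once $\kappa$ is at least twice the diameter of $\CG$.
\end{theorem}

The proof is given in Subsection \ref{subsec:proof-lifting}.

\section{Application to Standard Networks}\label{sec:networks}

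In this section $d_i\ge2$ for all $i$. The positive statements also hold for scalar agents.

\paragraph{Chains and grids}
The side length of the terms must match the condition number exactly.

\begin{coro}\label{coro:grid}
Let $\CG$ be the grid on $\{1,\ldots,N\}^D$ and let $\CB$ consist of its cubes with $r$ agents per side, where $1\le r<N$. Then $\kappa^*=r$. For $D=1$, the same holds when $\CB$ consists of all sets of $r$ agents.
\end{coro}

\begin{proof}
Tile $\mathbb{Z}^D$ by cubes of side $r$, shift the tiling by $k(1,\ldots,1)$ with $k$ uniform on $\{1,\ldots,r\}$, and intersect it with the grid. Each edge is cut with probability $1/r$, so $\kappa^*\ge r$ by Proposition \ref{prop:construction}a.

Conversely, take consecutive agents $j_0,\ldots,j_r$ on a coordinate line. An admissible set containing $j_0$ misses one of them, so it contains $j_q$ but not $j_{q+1}$ for some $q<r$. Hence $1\le\sum_{q<r}(1-p_{\{j_q,j_{q+1}\}})\le r\varepsilon(\lambda)$ for every $\lambda$, and Theorem \ref{thm:threshold} gives $\kappa^*\le r$.
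\end{proof}

\begin{rem}
Under a linear perturbation, the minimizer of $F$ moves according to the inverse of an averaged Hessian. The entries of this inverse decay over $O(\sqrt\kappa)$ hops \cite{demko1984}; see \cite{rebeschini,shin} for constrained problems. By Corollary \ref{coro:grid}, convexity can be localized only over $\kappa$ hops, so it is a less local property than the solution itself.
\end{rem}

\paragraph{Pairwise coupling}
Let $\CG$ be triangle-free with $\Delta\ge2$, and let $\CB$ be its cliques. The best fractional partition gives weight $1/\Delta$ to every edge and the remaining weight to single agents. Hence $\varepsilon^*=1-1/\Delta$, and the exact threshold for Problem \eqref{problem} is $\kappa^*=\Delta/(\Delta-1)$.

\paragraph{Binary trees}
Consider a complete binary tree of depth at least $\kappa\ge2$. Cut all edges whose depth lies in a random residue class modulo $\lceil\kappa\rceil$. Proposition \ref{prop:construction}a then gives convex terms with fewer than $2^{\lceil\kappa\rceil}$ agents. In the other direction, apply \eqref{eq:rank} to the root and the nodes at depth $\lfloor\kappa\rfloor-1$. This gives $r\ge2^{\lfloor\kappa\rfloor-1}/\kappa$, so exponential size is unavoidable under any linear lifting.

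\paragraph{Arbitrary networks}
A ball of radius $r$ is a clique once agents can communicate over $2r$ hops. The next result thus gives the communication range at which Problem \eqref{problem} covers all local objectives of a given condition number.

\begin{coro}\label{coro:radius}
On every graph, each $\CG$-local function of condition number at most $\kappa$ is decomposable over the balls of radius $r=\lceil(8\kappa+11)\ln(n+1)\rceil$. For each $\kappa>3$, there are arbitrarily large graphs with $\Delta=3$ on which radius $\Omega(\kappa\log(n/\kappa))$ is necessary.
\end{coro}

\begin{proof}
Let $\gamma=1/(8\kappa+10)$, so that $(1+\gamma)^r\ge n+1$. For $v,i\in\CN$, put
\[
a_v(i)=(1+\gamma)^{(r-\dist(v,i))_+}-1,\qquad Z_i=\sum_va_v(i)\ge n,\qquad w_v(i)=a_v(i)/Z_i .
\]
For $j\in\CN_i$, we have $|a_v(j)-a_v(i)|\le\gamma(a_v(i)+1)$, and hence $|Z_j-Z_i|\le2\gamma Z_i$. Therefore
\[
\sum_v\max_{j\in\CN_i}|w_v(j)-w_v(i)|\le\sum_v\frac{\gamma(a_v(i)+1)+2\gamma a_v(i)}{(1-2\gamma)Z_i}\le\frac{4\gamma}{1-2\gamma}=\frac1{2\kappa+2}.
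\]
By \eqref{eq:level}, $\beta^*\le1/(\kappa+1)$, and Proposition \ref{prop:construction}b applies.

For necessity, take a cubic graph with $n_0$ nodes and girth $\Omega(\log n_0)$ \cite{erdos1963}. Replace each edge by a path of length $\ell=\lceil\kappa/3\rceil-1\ge\kappa/6$. The new graph has $|\CE|=3n_0\ell/2$ and $n=|\CE|-n_0/2$, and its girth is $\Omega(\kappa\log(n/\kappa))$. If $2r+1$ is less than the girth, all balls of radius $r$ induce trees. Then $\sum_{e\in\CE}p_e\le\sum_S\lambda_S|S|=n$ for every $\lambda$. So $\varepsilon^*\ge1-n/|\CE|=1/(3\ell)$, and $\kappa^*\le3\ell<\kappa$.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:proof}

We reduce the decomposition of functions to a simultaneous decomposition of finitely many matrices, and then apply this reduction to each theorem.

\subsection{Reduction to matrices}

Let $\Omega$ be the open unit ball of $\BR^d$. In this section, a \textit{density} is a $C^\infty$ probability density with compact support in $\Omega$. For convex $H$ with Lipschitz gradient, put
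\[
M_\rho(H)=\int\rho\,\nabla^2H\,dx,\qquad |H|_\Omega=\int_\Omega\operatorname{tr}\nabla^2H\,dx .
\]
Both are additive in $H$. The next lemma says that concentrating $\rho$ on fine parallel stripes changes $M_\rho(H)$ essentially only in the normal direction.

\begin{lemma}\label{lem:stripes}
Fix a density $\rho$, a vector $\xi\ne0$, an open interval $J$, and $\delta>0$. For all sufficiently small $s>0$, there is a density $\rho'$ supported in $\operatorname{supp}\rho\cap\{x:\xi^\top x/s\in J+\mathbb{Z}\}$ with the following property. For every convex $H$ with Lipschitz gradient, $M_{\rho'}(H)-M_\rho(H)$ is within $\delta|H|_\Omega$ of a multiple of $\xi\xi^\top$.
\end{lemma}

\begin{proof}
Choose a $C^\infty$ function $\theta\ge0$ of period $1$ and mean $1$, supported in $J+\mathbb{Z}$. Put $\theta_s(x)=\theta(\xi^\top x/s)$. Since $\theta-1$ has a bounded antiderivative, integration by parts along $\xi$ gives
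\begin{equation}\label{eq:oscillation}
\Big|\int u\,(\theta_s-1)\,dx\Big|\le O(s)\int\|\nabla u\|\,dx
\end{equation}
for compactly supported Lipschitz $u$. Hence $\rho'=\rho\theta_s/\int\rho\theta_s$ differs from $\rho\theta_s$ by $O(s)$ uniformly.

Subtract a linear function from $H$ so that $\nabla H$ has mean zero on $\Omega$. The Poincar\'e inequality gives $\int_\Omega\|\nabla H\|=O(|H|_\Omega)$. For unit vectors $a\perp\xi$ and $b$, we have $\partial_a\theta_s=0$, so
\[
\int(\partial_a\partial_bH)\,\rho\,(\theta_s-1)\,dx=-\int(\partial_bH)(\partial_a\rho)(\theta_s-1)\,dx=O(s)|H|_\Omega
\]
by \eqref{eq:oscillation}. The constants do not depend on $H$. Thus, in an orthonormal basis containing $\xi/\|\xi\|$, every entry of $M_{\rho'}(H)-M_\rho(H)$ except the $(\xi,\xi)$ entry is $O(s)|H|_\Omega$.
\end{proof}

\begin{defi}\label{def:test}
A test system consists of
\begin{itemize}
\item a symmetric matrix $A$ such that $x^\top Ax$ is $\CG$-local;
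\item for each agent $i$, a coordinate vector $t_i\in\BR^d$ supported on $\{i\}$;
\item a finite set $\CT$ of labels, and finitely many loads $k$, each with a label $\tau_k\in\CT$, a clique $C_k$, and a nonzero vector $\xi_k$ supported on $C_k$.
\end{itemize}
A labeling $\omega:\CN\to\CT$ activates load $k$ if $\omega(i)=\tau_k$ for all $i\in C_k$. We write
\[
A(\omega)=A-\sum_{k\ \mathrm{activated}}\xi_k\xi_k^\top,\qquad
\CV_\tau=\operatorname{span}\big(\{t_it_i^\top:i\in\CN\}\cup\{\xi_k\xi_k^\top:\tau_k=\tau\}\big),
\]
and $A(\tau)$ for the matrix of the constant labeling $\tau$.
\end{defi}

To cover Theorem \ref{thm:lifting} too, let $\CW$ be a family of subspaces of $\BR^d$ whose orthogonal projections $P_W$ form a closed set. We call $F$ decomposable over $\CW$ if it is a finite sum of convex functions $F_l=F_l\circ P_{W_l}$ with $W_l\in\CW$. The choice $\CW=\{\operatorname{Im}P_B:B\in\CB\}$ gives the earlier notion.

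\begin{prop}\label{prop:reduction}
Consider a test system with $A\preceq LI$ and $A(\omega)\succeq\mu I\succ0$ for all labelings $\omega$. Suppose that, for some $\kappa>L/\mu$, every $C^\infty$ $\CG$-local function of condition number at most $\kappa$ is decomposable over $\CW$. Then there are finitely many $W_l\in\CW$ and positive semidefinite matrices $A_l$ and $A_l(\tau)$ with ranges in $W_l$ such that
\begin{equation}\label{eq:matrices}
\sum_lA_l=A,\qquad\sum_lA_l(\tau)=A(\tau),\qquad A_l-A_l(\tau)\in\CV_\tau\qquad(\tau\in\CT).
\end{equation}
\end{prop}

\begin{proof}
Fix $\delta>0$. Constants in $O(\cdot)$ below depend only on the test system. Choose $C^\infty$ functions of period $1$ as follows. The functions $\chi_\tau:\BR\to[0,1]$, $\tau\in\CT$, have disjoint supports, and $\chi_\tau=1$ on an open interval $J_\tau$. The function $\psi$ satisfies $-1\le\psi''\le\delta$, and $\psi''=-1$ on an open interval $J$. For scales $s_i,\hat s_k>0$, define the $\CG$-local function
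\begin{equation}\label{eq:hard}
F(x)=\frac12x^\top Ax+\sum_kc_k(x)\,\hat s_k^2\,\psi\Big(\frac{\xi_k^\top x}{\hat s_k}\Big),\qquad
c_k(x)=\prod_{i\in C_k}\chi_{\tau_k}\Big(\frac{t_i^\top x}{s_i}\Big).
\end{equation}

\emph{Choice of the scales.}
Fix a density $\rho_0$. For each label $\tau$, start from $\rho_0$ and apply Lemma \ref{lem:stripes} repeatedly: first with $(\xi,J,s)=(t_i,J_\tau,s_i)$ for $i=1,\ldots,n$, and then with $(\xi_k,J,\hat s_k)$ for the loads of label $\tau$. We choose $s_1,\ldots,s_n$ and then the $\hat s_k$ one at a time, each small enough for all of the finitely many labels. This produces densities $\rho_\tau$ such that, for every convex $H$ with Lipschitz gradient,
\begin{equation}\label{eq:near}
M_{\rho_0}(H)-M_{\rho_\tau}(H)\ \text{ is within }\ O(\delta)|H|_\Omega\ \text{ of }\ \CV_\tau .
\end{equation}
On $\operatorname{supp}\rho_\tau$, the loads of label $\tau$ satisfy $c_k=1$ and $\psi''(\xi_k^\top x/\hat s_k)=-1$. All other loads satisfy $c_k=0$ there.

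Once the $s_i$ are fixed, the derivatives of $c_k$ are bounded. We may therefore also take the $\hat s_k$ so small that, uniformly in $x$,
\begin{equation}\label{eq:hessian}
\nabla^2F(x)=A+\sum_kc_k(x)\,\psi''(\xi_k^\top x/\hat s_k)\,\xi_k\xi_k^\top+O(\delta).
\end{equation}
This gives $M_{\rho_\tau}(F)=A(\tau)+O(\delta)$. The sum in \eqref{eq:hard} tends to zero uniformly with the $\hat s_k$, so two integrations by parts let us also require $M_{\rho_0}(F)=A+O(\delta)$.

\emph{Condition number.}
Given $x$, let $\omega(i)$ be the label $\tau$ with $\chi_\tau(t_i^\top x/s_i)>0$, or any label if there is none. Only loads activated by $\omega$ have $c_k(x)>0$. By \eqref{eq:hessian},
\[
A(\omega)-O(\delta)I\preceq\nabla^2F(x)\preceq A+O(\delta)I .
\]
For small $\delta$, the condition number of $F$ is at most $\kappa$. Hence $F=\sum_lF_l$ with convex $F_l=F_l\circ P_{W_l}$, and each $F_l$ has a Lipschitz gradient.

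\emph{Passage to the limit.}
The matrices $M_{\rho_0}(F_l)$ and $M_{\rho_\tau}(F_l)$ are positive semidefinite with ranges in $W_l$. Consider the tuples
\[
\big(M_{\rho_0}(F_l),\ (M_{\rho_\tau}(F_l))_{\tau\in\CT},\ |F_l|_\Omega\big).
\]
They lie in a space whose dimension $q$ does not depend on $\delta$. By Carath\'eodory's theorem for cones, their sum equals a sum of nonnegative multiples of at most $q$ of them. The multiples still satisfy the homogeneous relation \eqref{eq:near}. They are bounded, because their entries are positive semidefinite and have bounded sums. Letting $\delta\to0$ along a sequence on which these $q$ tuples and their subspaces converge, we obtain \eqref{eq:matrices}.
\end{proof}

For the family given by $\CB$, we merge terms with the same subspace and index the matrices by $B\in\CB$.

\subsection{The upper bound on $\kappa^*$ in Theorem \ref{thm:threshold}}\label{subsec:proof-threshold}

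Let $e_i$ and $t_i$ be two different coordinate vectors of agent $i$. For $L>1$, take $A=LI$ and use the cliques as labels. The loads of label $C$ have clique $C$ and the vectors
\[
\sqrt{(L-1)2^{-|C|}}\ \sum_{i\in C}\sigma_ie_i,\qquad\sigma\in\{\pm1\}^C .
\]
Their outer products add up to $(L-1)\sum_{i\in C}e_ie_i^\top$. The cliques activated by one labeling are disjoint, so $A(\omega)\succeq I$.

Suppose that matrices as in \eqref{eq:matrices} exist. For $i\in\CN$ and for cliques $C\ni i$, put
\[
w_l(i)=e_i^\top A_le_i/L,\qquad z_l^C(i)=e_i^\top A_l(C)e_i/L .
\]
These numbers are nonnegative. For $M\in\CV_C$, the value $e_i^\top Me_i$ is the same for all $i\in C$. So there are numbers $m_l^C$ with
\begin{equation}\label{eq:shares}
w_l(i)=m_l^C+z_l^C(i),\qquad\sum_lw_l(i)=1,\qquad\sum_lz_l^C(i)=\frac1L\qquad(i\in C).
\end{equation}
It follows that $\sum_l\min_{i\in C}w_l(i)\ge\sum_lm_l^C=1-1/L$ for every clique $C$.

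If $\kappa^*=1$, there is nothing to prove. Otherwise let $1<L<\kappa^*$. Then Proposition \ref{prop:reduction} applies to $\CB$, and $w_B$ vanishes outside $B$. By \eqref{eq:level}, $\varepsilon^*\le1/L$. Letting $L\uparrow\kappa^*$ proves $\kappa^*\le1/\varepsilon^*$. \qed

\subsection{Proof of Theorem \ref{thm:lifting}}\label{subsec:proof-lifting}

Let $1<L<\kappa$, and let $\CW$ consist of all subspaces of dimension at most $r$. A function of the form \eqref{eq:lifting} is decomposable over $\CW$, with $W_l$ the row space of $D_l$. Proposition \ref{prop:reduction} applies to the test system of Subsection \ref{subsec:proof-threshold}, so \eqref{eq:shares} holds.

Fix an agent $i$ and a shortest-path tree of its component rooted at $i$. Call a tree edge $C=\{j,k\}$ \textit{good for $l$} if $m_l^C\ne0$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_1,\ldots,e_n\}$. By \eqref{eq:matrices},
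\[
\Pi\big(A_l-A_l(C)\big)\Pi=\alpha_+(e_j+e_k)(e_j+e_k)^\top+\alpha_-(e_j-e_k)(e_j-e_k)^\top
\]
with $\alpha_++\alpha_-=Lm_l^C$. The range of this matrix lies in $\Pi W_l$. So if $C$ is good, $\Pi W_l$ contains $e_j+e_k$ or $e_j-e_k$. Such vectors, one for each of distinct tree edges, are linearly independent, as one sees by removing leaves. Hence at most $r$ edges are good for $l$.

Now take a tree path $i=j_0,\ldots,j_h$ with edges $C_q=\{j_q,j_{q+1}\}$. By \eqref{eq:shares},
\[
w_l(j_q)-w_l(j_{q+1})\le z_l^{C_q}(j_q)\qquad(0\le q<h).
\]
If the last edge is not good for $l$, then also $w_l(j_{h-1})=z_l^{C_{h-1}}(j_{h-1})$, and therefore $w_l(i)\le\sum_{q<h}z_l^{C_q}(j_q)$. Summed over all $l$, the right-hand side equals $h/L$.

Draw $l$ with probability $w_l(i)$. We have shown that the tree edge entering $j\ne i$ is good with probability at least $1-\dist(i,j)/L$. The expected number of good edges is at most $r$, so $r\ge\sum_{j\ne i}(1-\dist(i,j)/L)_+$. Letting $L\uparrow\kappa$ gives \eqref{eq:rank}. \qed

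\subsection{The implication (c)$\Rightarrow$(d) in Theorem \ref{thm:blocks}}\label{subsec:proof-blocks}

Suppose that (c) holds and that some block of $\widehat\CG$ violates (d). The block has at least two coordinates. Take any $C^\infty$ local function of finite condition number on the block, and add the squares of all other coordinates. Decompose the result over $\CB$ and set the other coordinates to zero. This writes the function as a sum of convex functions that each omit a coordinate of the block. For a bridge, $x_1^2+x_1x_2+x_2^2$ gives a contradiction.

It remains to refute (c) when $\CG$ is $2$-connected, $d_i=1$ for all $i$, and $\CB=\{\CN\setminus\{j\}:j\in\CN\}$. After deleting chords, we may assume that no cycle has a chord. Fix an edge $e^*$. Let $A^0=[a_{ij}]$ have the entry $+1$ on $e^*$, the entry $-1$ on the other edges, and zeros elsewhere. Let $e_1,\ldots,e_n$ be the standard basis.

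\emph{Test vectors.}
Consider a cycle $\Gamma$ through $e^*$ and a node $o\in\Gamma$. Let $j_1,\ldots,j_m$ be the path $\Gamma-o$. Choose a vector $\sigma$ with entries $\pm1$ on this path and $0$ elsewhere, such that $\sigma_j\sigma_k=-a_{jk}$ on each path edge $\{j,k\}$. The product of $-a_{jk}$ over the edges of $\Gamma$ is $-1$, so
\begin{equation}\label{eq:signs}
a_{oj_1}\sigma_{j_1}=-a_{oj_m}\sigma_{j_m}.
\end{equation}
A label is a triple $\tau=(\Gamma,o,v)$, where $v=\sigma$, or $v=\sigma+\sigma_je_j$ for an interior node $j$ of the path. In each case $v_o=0$. Moreover, $(A^0v)_o=0$ by \eqref{eq:signs} and the absence of chords.

\emph{Test matrices.}
On the coordinates of the path, consider the positive semidefinite form
\[
\sum_{\{j,k\}\ \mathrm{path\ edge}}|v_jv_k|\Big(\frac{x_j}{v_j}-\frac{x_k}{v_k}\Big)^2 .
\]
Its matrix has the same off-diagonal entries as $A^0$, and its kernel is spanned by $v$. The $o$th column of $A^0$, restricted to the path, is orthogonal to $v$ and so lies in the range of this matrix. Bordering the matrix by that column and a large diagonal entry $K_0$ gives a positive semidefinite matrix on $\Gamma$. We use one $K_0$ for all labels.

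Fix $\eta\in(0,1)$. Add $\eta I$ on $\Gamma$, take the remaining off-diagonal entries from $A^0$, and make the diagonal entries outside $\Gamma$ large. We obtain $R(\tau)\succ0$ with off-diagonal part $A^0$ and
\begin{equation}\label{eq:tight}
R(\tau)_{oo}\le K_0+1,\qquad v^\top R(\tau)v=\eta\|v\|^2 .
\end{equation}

\emph{The test system.}
Put $A=A^0+KI$ with $K$ large, and $t_i=e_i$. For each label $\tau$, each edge $C$, and each $i\in C$, introduce a load with label $\tau$, clique $C$, and vector
\[
\sqrt{(K-R(\tau)_{ii})/\deg(i)}\ e_i .
\]
Then $A(\tau)=R(\tau)$. Given a labeling $\omega$, call $i$ \textit{pure} if $\omega$ is constant on $\CN_i$. Adjacent pure nodes have the same label. So the restriction of $A(\omega)$ to the pure nodes is a direct sum of principal submatrices of the matrices $R(\tau)$. This restriction is positive definite and does not depend on $K$. Every other node has a diagonal entry of at least $K/\Delta$. Hence $A(\omega)\succ0$ for all $\omega$ once $K$ is large, and Proposition \ref{prop:reduction} applies by (c).

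\emph{The contradiction.}
Fix $B\in\CB$ and write $A_B=[b_{ij}]$. Each $\CV_\tau$ consists of diagonal matrices, so $A_B(\tau)$ has the same off-diagonal entries as $A_B$. Also $0\preceq A_B(\tau)\preceq R(\tau)$. The Cauchy--Schwarz inequality, $v_o=0$, and \eqref{eq:tight} give
\[
\Big|\sum_{j\ne o}b_{oj}v_j\Big|=|e_o^\top A_B(\tau)v|\le\sqrt{(K_0+1)\eta}\,\|v\|=O(\sqrt\eta),
\]
with a constant that depends only on the graph. Subtracting the cases $v=\sigma+\sigma_je_j$ and $v=\sigma$ shows that $b_{oj}=O(\sqrt\eta)$ for interior nodes $j$. The case $v=\sigma$ and \eqref{eq:signs} then yield
\[
a_{oj_1}b_{oj_1}-a_{oj_m}b_{oj_m}=O(\sqrt\eta).
\]
Thus the product $a_eb_e$ changes by $O(\sqrt\eta)$ between consecutive edges $e$ of any cycle through $e^*$. One such cycle passes through the node omitted by $B$, and $b_e=0$ on the edges at that node. So the entry of $A_B$ on $e^*$ is $O(\sqrt\eta)$. Summing over the $n$ sets $B$ gives $1=O(\sqrt\eta)$, which is false for small $\eta$. \qed

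\section{Conclusion}\label{sec:conclusion}

This note determined the scope of clique-wise coupling with convex terms. Without a bound on the condition number, a sparsity pattern allows splitting only between components and at scalar cut nodes. With such a bound, the size of the terms for vector-valued agents is given by a fractional partition problem, exactly on trees and grids, and general lifting matrices do not avoid the growth.

Three questions remain open. On general graphs, the bounds in \eqref{eq:threshold} can differ by a factor of order $\Delta$. For scalar agents, Theorem \ref{thm:blocks} is complete, but we have not determined the optimal dependence on $\kappa$. Finally, the lower bounds cover all linear liftings, but not reformulations with additional variables that are minimized out.

\appendix

\section{Proof of Lemma \ref{lem:closed}}\label{A:closed}

We use two facts about finite convex functions on $\BR^d$ \cite[Theorems 10.8 and 10.9]{rockafellar}. Pointwise convergence to a finite limit is locally uniform, and a pointwise bounded sequence has a convergent subsequence.

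Let $F_k\to F$ with each $F_k$ decomposable. Subtracting from each term a supporting affine function at $0$, we write $F_k=\ell_k+\sum_BF_{k,B}$ with $\ell_k$ affine and $F_{k,B}\ge0=F_{k,B}(0)$. Then $\ell_k$ supports $F_k$ at $0$, so its coefficients are bounded by the first fact. Since $0\le F_{k,B}\le F_k-\ell_k$, the second fact gives a subsequence on which all terms converge. The limit of $\ell_k$ can be distributed among the terms because $\CB$ covers $\CN$. \qed

\section{Proof of Proposition \ref{prop:dual}}\label{A:dual}

For finite convex $F_B$, the conjugate of $\sum_BF_B$ is the infimal convolution of the conjugates \cite[Theorem 16.4]{rockafellar}. This is \eqref{eq:dual}.

Conversely, assume \eqref{eq:dual}. Taking $c\in\partial F(0)$ shows that each $F_B$ has an affine minorant. Its convex envelope $\check F_B$ is therefore finite and supported on $B$. Replacing $F_B$ by $\check F_B$ leaves the right-hand side of \eqref{eq:dual} unchanged. By the first part, the finite convex functions $F$ and $\sum_B\check F_B$ have the same conjugate, so they are equal. \qed

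\section{Proof of (b)$\Rightarrow$(c) in Theorem \ref{thm:blocks}}\label{A:poly}

Let $F$ be as in (c). Each $F^C$ is $C^\infty$ with bounded Hessian. Given $R,\delta>0$, choose for each clique $C$ a polynomial $q_C(x_C)$ within $\delta$ of $F^C$ in the $C^2$ norm on $\{\|x_C\|\le3R\}$. For an integer $m\ge1$, put
\[
Q_C=q_C+\big(\|x_C\|^2/(4R^2)\big)^m .
\]
The added term is convex, and it tends to zero uniformly on $\{\|x_C\|\le R\}$ as $m\to\infty$. Its Hessian in $x_C$ is at least
\[
\frac m{2R^2}\big(\|x_C\|^2/(4R^2)\big)^{m-1}I .
\]
For large $m$, this coefficient exceeds $\|\nabla^2q_C-\nabla^2F^C\|$ on all of $\{\|x_C\|\ge3R\}$. Hence $\nabla^2Q_C\succeq\nabla^2F^C-\delta I$ everywhere.

Since $F$ is strongly convex, the $\CG$-local polynomial $F(0)+\sum_CQ_C$ is convex for small $\delta$, and so it is decomposable by (b). These polynomials converge pointwise to $F$ as $R\to\infty$, $\delta\to0$, and $m\to\infty$. Lemma \ref{lem:closed} completes the proof. \qed

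\end{document}
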